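\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\def\proof{\noindent{\sc Proof. }}
\def\eop{\hfill$\Box$\medskip}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Q{\mathbb Q}
\def\HX{\mathcal H_X}
\def\HY{\mathcal H_Y}
\def\G{\mathcal G}
\def\D{\mathcal D}
\def\cen{\mathfrak S_{Y|X}}
\def\ran{\mathrm{ran}}
\def\cran{\overline{\mathrm{ran}}}
\def\dom{\mathrm{dom}}
\def\spn{\mathrm{span}}
\def\cov{\mathrm{cov}}
\def\rank{\mathrm{rank}\,}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\smin{\sigma_{\min}}
\def\trans{^{\mathsf T}}
\def\indep{\perp\!\!\!\perp}

\begin{document}

\title{On rigidity, regression operator, and Fisher consistency without completeness}
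\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Sliced Inverse Regression (GSIR) estimates the central class by the range of the regression operator. Its Fisher consistency has so far been tied to completeness of the central $\sigma$-field. We show that completeness is not needed to recover the $\sigma$-field, and is not enough to recover the class. We then prove Fisher consistency by a different mechanism. For a family of analytic kernels on $\R^p$ that includes the Gaussian and rational quadratic kernels, a generic tuple of $d<p$ functions in the reproducing kernel Hilbert space is rigid: the only members of the space that are functions of the tuple are its linear combinations. For the Gaussian kernel this also holds almost surely under random perturbation. When a sufficient predictor is rigid, the range of the regression operator equals the central class, with no assumption of completeness or compactness. The result fails for $d\ge p$, for a dense set of exceptional tuples, and for the Mat\'ern kernels. It also gives a negative answer to an open problem of Li, Jones and Artemiou on relative universality.
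\end{abstract}

\section{Introduction}

This paper concerns the conditions under which the regression operator $R_{XY}=\Sigma_{XX}^\dagger\Sigma_{XY}$ recovers the target of nonlinear sufficient dimension reduction (SDR). That target has two forms. The central $\sigma$-field $\G_{Y|X}$ is the smallest sub-$\sigma$-field of $\sigma(X)$ given which $Y$ and $X$ are independent. The central class $\cen$ consists of the $\G_{Y|X}$-measurable members of a Hilbert space $\HX$ of functions of $X$. Building on \citet{lee2013} and \citet{li2018}, \citet{lja2025} assume that $\HX$ is dense in $L_2(P_X)$ modulo constants and that $R_{XY}$ is everywhere defined and compact. Their Theorem 2 gives unbiasedness, $\cran(R_{XY})\subseteq\cen$. Their Theorem 4 asserts Fisher consistency,
\begin{align}\label{eq:fisher}
\cran(R_{XY})=\cen,
\end{align}
when the response space is also dense and $\G_{Y|X}$ is complete. They conclude that, under completeness, the range of $R_{XY}$ generates $\G_{Y|X}$.

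We remove completeness from both statements. For the $\sigma$-field this can be done in full generality, and the argument is short (Theorem \ref{thm:field}). The class is a harder matter, because (\ref{eq:fisher}) can fail under all the hypotheses just listed (Proposition \ref{prop:counter}). Our main result, Theorem \ref{thm:main}, treats the model
\begin{align}\label{eq:model}
Y\indep X\mid f_1(X),\ldots,f_d(X),\qquad X\in\R^p,\quad d<p,\quad f_1,\ldots,f_d\in\HX .
\end{align}
For the Gaussian kernel, the rational quadratic kernels, and all other kernels that we call steep, it establishes (\ref{eq:fisher}) whenever $(f_1,\ldots,f_d)$ lies outside a meagre set. This set does not depend on the density of $X$ or on the link to $Y$. For the Gaussian kernel it is also negligible in a probabilistic sense. The theorem shows further that $R_{XY}$ has finite rank, and that a minimal sufficient predictor outside this set is identified up to a linear transformation, as in linear SDR.

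Completeness remains an assumption in recent work on GSIR; see Theorem 2.6 of \citet{choi2026}, who also assume finite rank. \citet{luo2026} assumes a weaker condition in its place for a related method, and \citet{zeng2026} obtain exhaustiveness for a criterion based on optimal transport. These results concern the $\sigma$-field. Theorem 5 of \citet{lee2013} is a version of (\ref{eq:fisher}) under completeness, with both the class and the closure taken in $L_2(P_X)$. Our rigidity theorems have relatives in function theory. \citet{camera1994} determine the maps $\phi$ for which $f\mapsto\phi\circ f$ acts between Bergman spaces, \citet{noda1981} perturbs entire functions into ones that are prime under composition, and \citet{eremenko1996} construct common factors of dependent entire functions. Here we must exclude all nonlinear $\phi$ for a single $f$, although $\phi$ may depend on $f$ and is given only locally. We know of no earlier result of this kind for these spaces.

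Section \ref{sec:rigid} introduces rigidity, proves that it is typical, and settles the open problem on relative universality. Section \ref{sec:operator} sets up the regression operator. Section \ref{sec:fisher} contains the results on Fisher consistency, their sharpness, and the counterexample. Section \ref{sec:conclusion} summarizes the argument.

\section{Relative universality and rigidity}\label{sec:rigid}

All $\sigma$-fields are understood to contain the null sets. For $\mathcal S\subseteq L_2(P_X)$, let $\sigma(\mathcal S)=\sigma\{h(X):h\in\mathcal S\}$, and let $\mathcal S_\G$ be the set of $h\in\mathcal S$ for which $h(X)$ is $\G$-measurable. \citet{lja2025} call $\HX$ strongly relatively universal with respect to $\G$ if $(\HX)_\G$ is dense in $L_2(P_X)_\G$ modulo constants. This requires $(\HX)_\G$ to be large. We will show that it is typically as small as it can be.

\subsection{Steep kernels}

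In this section $\HX$ is the real reproducing kernel Hilbert space (RKHS) on $\R^p$ of
\begin{align}\label{eq:kernel}
\kappa(x,x')=\int e^{-\gamma|x-x'|^2}\,\nu(d\gamma),
\end{align}
where $\nu$ is a probability measure on $(0,\infty)$. Put $F(t)=\int e^{\gamma t}\nu(d\gamma)$ and $T=\sup\{t:F(t)<\infty\}$.

\begin{definition}
The kernel $\kappa$ is steep if $T=\infty$, or if $0<T<\infty$ and $\limsup_{t\uparrow T}(T-t)F'(t)=\infty$.
\end{definition}

The Gaussian kernel has $T=\infty$. The rational quadratic kernel $(1+c|x-x'|^2)^{-\beta}$ has $F(t)=(1-ct)^{-\beta}$, and is steep for all $c,\beta>0$.

For complex vectors we write $z\cdot z'=\sum_jz_jz_j'$ and $z^2=z\cdot z$, without conjugation. Let $s(|\omega|)$ be the density of the mixture $\int N(0,2\gamma I_p)\,\nu(d\gamma)$. The function $s$ is positive and decreasing on $(0,\infty)$, and $\kappa(x,x')=\int e^{i\omega\cdot(x-x')}s(|\omega|)\,d\omega$. Hence $\HX$ consists of the real functions
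\[
h(x)=\int e^{i\omega\cdot x}\hat h(\omega)\,d\omega\quad\mbox{with}\quad\|h\|^2=\int\frac{|\hat h(\omega)|^2}{s(|\omega|)}\,d\omega<\infty .
\]
They vanish at infinity and satisfy $|h(x)|\le\|h\|$.

We call $h$ band-limited if $\hat h\in C_c^\infty$. Band-limited functions are dense in $\HX$ and in $C_0(\R^p)$, so $\HX$ is dense in every $L_2(P_X)$. They are closed under products and under multiplication by polynomials. Each is entire, and it and its derivatives are $O(e^{C|\im z|})$ and vanish at infinity in every tube $\{|\im z|\le\eta\}$.

Suppose $T>0$. If $y,u\in\R^p$, $|u|=1$, $u\cdot y=0$ and $t=4|y|^2<T$, the normal moment formulas give
\begin{align}\label{eq:moments}
\int(u\cdot\omega)^ke^{-2\omega\cdot y}s(|\omega|)\,d\omega=F(t),\ \ 2F'(t),\ \ 12F''(t)\qquad\mbox{for }k=0,2,4 .
\end{align}
By the case $k=0$ and the Cauchy--Schwarz inequality, every $h\in\HX$ extends holomorphically to
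\[
\D=\{z\in\C^p:|\im z|<\rho\},\qquad\rho=\sqrt T/2,
\]
and convergence in $\HX$ implies locally uniform convergence in $\D$. For the rest of this section, $\kappa$ is steep and $1\le d<p$.

\subsection{Rigid tuples}

For $f=(f_1,\ldots,f_d)\in\HX^d$, let $\nabla f$ be the $d\times p$ Jacobian and $\spn(f)$ the linear span of $f_1,\ldots,f_d$.

\begin{definition}
The tuple $f$ is rigid if $\nabla f$ has rank $d$ somewhere in $\R^p$, and every $h\in\HX$ with $\rank\nabla(f,h)\le d$ throughout $\R^p$ belongs to $\spn(f)$.
\end{definition}

This definition involves no probability distribution. The next proposition translates it into a statement about measurability. We call $P_X$ nonsingular if it is not concentrated on a Lebesgue null set; it is enough that $X$ has a density.

\begin{proposition}\label{prop:rigid}
If $f$ is rigid and $P_X$ is nonsingular, then $(\HX)_{\sigma(V)}=V$ for every linear subspace $V$ of $\spn(f)$.
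\end{proposition}

\proof Let $v=(v_1,\ldots,v_k)$ be a basis of $V$, and let $h\in(\HX)_{\sigma(V)}$. For some Borel function $\phi$ we have $h=\phi\circ v$ on a set of positive Lebesgue measure. The map $(v,h)$ sends this set into the graph of $\phi$, a null set in $\R^{k+1}$. If $\nabla(v,h)$ had rank $k+1$ somewhere, then by analyticity it would have that rank almost everywhere, and preimages of null sets would be null. Hence $\rank\nabla(v,h)\le k$ everywhere.

On the dense set where $\nabla f$ has rank $d$, the matrix $\nabla v$ has rank $k$, so $\nabla h$ lies in its row space. It follows that $\rank\nabla(f,h)\le d$ everywhere, and $h\in\spn(f)$ by rigidity. At a point where $\nabla f$ has rank $d$, a member of $\spn(f)$ is determined by its gradient. Therefore $h\in V$. The reverse inclusion is trivial. \eop

\subsection{A criterion for rigidity}

The idea is as follows. If $h=\phi\circ f$, then the Hessian of $\phi$ is constant along a level set of $f$, and it enters the Hessian of $h$ multiplied by two copies of $\nabla f$. We follow the level set into the complex domain until this product is too large for a member of $\HX$.

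If $\nabla f$ has rank $d$ at $x_0\in\R^p$, define the leaf $\Lambda_f(x_0)$ to be the connected component of $x_0$ in
\[
\{z\in\D:\ f(z)=f(x_0),\ \rank\nabla f(z)=d\}.
\]
It is a complex manifold of dimension $p-d\ge1$. A frame is a real $p\times d$ matrix $U$ with orthonormal columns. Put
\[
N(z,U)^2=\max_{a\in\R^d,\,|a|=1}\int(\omega\cdot Ua)^4e^{-2\omega\cdot\im z}s(|\omega|)\,d\omega ,
\]
which is positive and continuous in $z\in\D$. The real and imaginary parts of $U\trans\nabla^2h(z)U$ are symmetric, so the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:hessian}
\|U\trans\nabla^2h(z)U\|\le2\|h\|\,N(z,U),\qquad h\in\HX .
\end{align}
With $\smin$ denoting the smallest singular value, define
\[
q_f(x_0)=\sup\left\{\frac{\smin(\nabla f(z)U)^2}{N(z,U)}:\ z\in\Lambda_f(x_0),\ U\mbox{ a frame}\right\},
\]
and set $q_f(x_0)=0$ if $\rank\nabla f(x_0)<d$.

\begin{lemma}\label{lem:criterion}
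If $q_f(x_0)=\infty$ for every $x_0\in\Q^p$, then $f$ is rigid.
\end{lemma}

\proof Let $h\in\HX$ satisfy $\rank\nabla(f,h)\le d$ on $\R^p$, and hence on $\D$. Near a point $z$ where $\nabla f$ has rank $d$, complete $f$ to a holomorphic coordinate system. Then $h$ does not depend on the added coordinates, so $h=\phi_z\circ f$ for a unique holomorphic germ $\phi_z$ at $f(z)$.

Fix $x_0\in\Q^p$. The germ $\phi_z$ is locally constant in $z\in\Lambda_f(x_0)$, and so is constant on this leaf. Let $b$ and $Q$ be its gradient and Hessian at $f(x_0)$. They are real because $f$ and $h$ are real on $\R^p$. On the leaf, the chain rule gives
\[
(\nabla f(z)U)\trans Q\,(\nabla f(z)U)=U\trans\nabla^2(h-b\cdot f)(z)\,U .
\]
By (\ref{eq:hessian}), $\|Q\|\,\smin(\nabla f(z)U)^2\le2\|h-b\cdot f\|\,N(z,U)$. Since $q_f(x_0)=\infty$, we get $Q=0$.

Now write $h=\phi\circ f$ near the origin. The Hessian of $\phi$ vanishes at the images of the rational points, which are dense in a real neighborhood of $f(0)$. So $\phi$ is affine, and by analyticity $h=c+b\cdot f$ on $\R^p$. Finally $c=0$, because $h$ and $f$ vanish at infinity. \eop

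The next lemma says that leaves persist under perturbation.

\begin{lemma}\label{lem:persist}
Let $f^n\to f$ in $\HX^d$ and $z\in\Lambda_f(x_0)$. There are points $z_n\to z$ with $f^n(z_n)=f^n(x_0)$, and any such points belong to $\Lambda_{f^n}(x_0)$ for all large $n$. Consequently $\{f:q_f(x_0)>L\}$ is open for each $L>0$.
\end{lemma}

\proof The points $z_n$ exist by the implicit function theorem. Let $\Gamma:[0,1]\to\Lambda_f(x_0)$ be a path from $x_0$ to $z$, and let $B(\theta)$ be a continuous right inverse of $\nabla f(\Gamma(\theta))$. Put $\Gamma_n(\theta)=\Gamma(\theta)+\theta(z_n-z)$. For a small fixed $r>0$, all large $n$ and all $\theta$, the map
\[
a\mapsto a-f^n(\Gamma_n(\theta)+B(\theta)a)+f^n(x_0)
\]
sends $\{a\in\C^d:|a|\le r\}$ into itself and has derivative of norm at most $1/2$. Its fixed point $a_n(\theta)$ is continuous in $\theta$ and vanishes at $\theta=0,1$. Thus $\Gamma_n+Ba_n$ is a path from $x_0$ to $z_n$ on which $f^n$ is constant and $\nabla f^n$ has rank $d$. The last assertion follows from the continuity of $N$. \eop

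We also need to know that leaves reach far into the complex domain.

\begin{lemma}\label{lem:max}
Let $m>d$ and $\eta>0$. Let $f$ and $\chi$, with values in $\C^d$ and $\C$, be holomorphic near the tube $\{z\in\C^m:|\im z|\le\eta\}$. Let $J$ be a $d\times d$ minor of $\nabla f$. Suppose $G=J\chi$ vanishes at infinity in this tube and $G(x_0)\ne0$, where $x_0\in\R^m$. Let $\Lambda$ be the component of $x_0$ in $\{|\im z|<\eta,\ f=f(x_0),\ \rank\nabla f=d\}$. Then some $z\in\overline\Lambda$ satisfies $|\im z|=\eta$ and $|G(z)|\ge|G(x_0)|$.
\end{lemma}

\proof The function $|G|$ attains a positive maximum on $\overline\Lambda$, and $J\neq0$ at every maximizer. If no maximizer has $|\im z|=\eta$, then all maximizers lie in $\Lambda$. By the maximum principle $G$ is then constant on $\Lambda$, so $\Lambda$ is closed and bounded. But $\C^m$ has no compact complex submanifold of positive dimension. \eop

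\subsection{Generic rigidity}

Let $U_0$ be the frame formed by the first $d$ coordinate vectors, and from now on let $J=\det(\nabla f\,U_0)$. The condition $J(x_0)\ne0$ defines an open dense subset of $\HX^d$, since $J(x_0)$ is a nonzero continuous polynomial in $f$. In the next two lemmas we fix $x_0\in\R^p$, $L>0$, and a band-limited $\chi$ with $\chi(x_0)=1$. We write $w=f(x_0)$ and $\Lambda=\Lambda_f(x_0)$.

\begin{lemma}\label{lem:entire}
If $T=\infty$, then $\{f:q_f(x_0)>L\}$ is dense in $\HX^d$.
\end{lemma}

\proof It suffices to approximate a band-limited $f$ with $J(x_0)\ne0$. Choose $B>0$ so that the Fourier transform of $(f-w)\chi$ is supported in $\{|\omega|\le B\}$, and put
\[
M(\eta)=\sup_{r\ge B+1}s(r)^{1/2}e^{r\eta}.
\]
This increasing function is finite, because $s$ is decreasing and $s(|\omega|)$ has all exponential moments. Since $s>0$, we have $\eta^{-1}\log M(\eta)\to\infty$.

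For large $\eta$, Lemma \ref{lem:max} gives $z\in\Lambda$ with $|\im z|=\eta$ and $|J(z)\chi(z)|\ge|J(x_0)|$. As $\chi$ and $\nabla f$ are at most $e^{O(\eta)}$ at $z$, it follows that
\[
|\chi(z)|\ge e^{-O(\eta)},\qquad\smin(\nabla f(z)U_0)\ge e^{-O(\eta)} .
\]
Take $r\ge B+1$ with $s(r)^{1/2}e^{r\eta}\ge M(\eta)/2$. For a small fixed $\delta>0$ define
\[
v(x)=\delta\,s(r)^{1/2}\chi(x)\cos\{(r-B)\,x\cdot\im z/\eta\},\qquad\tilde f=f+(f-w)v .
\]
The Fourier transform of $(f-w)v$ is supported in $\{|\omega|\le r\}$, where $s(|\omega|)\ge s(r)$. Hence $\|\tilde f-f\|\le C\delta$, with $C$ independent of $\eta$. Also $|v(x_0)|<1$. The inequality $|\cos\zeta|\ge\sinh|\im\zeta|$ gives $|v(z)|\ge\delta M(\eta)e^{-O(\eta)}$, which tends to infinity.

On $\Lambda$ we have $\tilde f=w$ and $\nabla\tilde f=(1+v)\nabla f$. Removing a proper analytic subset does not disconnect a complex manifold. So $\Lambda\setminus\{v=-1\}$ is connected, and it contains $x_0$ and $z$. Therefore $z\in\Lambda_{\tilde f}(x_0)$, and
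\begin{align}\label{eq:lower}
q_{\tilde f}(x_0)\ge M(\eta)^{2-o(1)}/N(z,U_0).
\end{align}

To bound the denominator, put $b=1/\log M(\eta)$. Splitting the integral at $|\omega|=B+1$ gives
\[
N(z,U_0)^2\le\int|\omega|^4e^{2\eta|\omega|}s(|\omega|)\,d\omega\le e^{O(\eta)}+C\,b^{-p-4}M(\eta+b)^2 .
\]
By Borel's classical growth argument, $M(\eta+b)\le M(\eta)^{3/2}$ for arbitrarily large $\eta$. Indeed, otherwise the iteration $\eta_{k+1}=\eta_k+1/\log M(\eta_k)$, started at a large value, would have $\log M(\eta_k)\ge(3/2)^k$. The $\eta_k$ would then be bounded while $M(\eta_k)\to\infty$, which is impossible. For such $\eta$ we have $N(z,U_0)\le M(\eta)^{3/2+o(1)}$, and (\ref{eq:lower}) eventually exceeds $L$. \eop

When the tube has finite width, we place the perturbation near a point where the leaf meets its boundary.

\begin{lemma}\label{lem:tube}
If $\kappa$ is steep and $T<\infty$, then $\{f:q_f(x_0)>L\}$ is dense in $\HX^d$.
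\end{lemma}

\proof It suffices to approximate an $f$ with $J(x_0)\ne0$ whose components are finite linear combinations of the functions $\kappa(z,x)=F(-(z-x)^2)$, $x\in\R^p$. Such an $f$ is holomorphic and bounded on $\{|\im z|<3\rho/2\}$.

\smallskip\noindent{\em Step 1: a boundary point.} Lemma \ref{lem:max}, with $G=Je^{-z^2}$, gives a point of $\overline\Lambda\cap\partial\D$ at which $\nabla f$ has rank $d$. Take a holomorphic chart of $\{f=w\}$ around this point. In the chart, take a nearby point of $\Lambda$ and the largest open ball about it that lies in $\D$. This ball lies in $\Lambda$, and its boundary contains a point $z_*\in\partial\D$.

The function $|\im z|^2$ is smooth and subharmonic in the chart, and is strictly smaller inside the ball than at $z_*$. By Hopf's lemma \citep[Lemma 3.4]{gt2001}, its outward derivative at $z_*$ is positive. So $\ker\nabla f(z_*)$ is not contained in the hyperplane $\{u\in\C^p:u\cdot\im z_*=0\}$, and $\nabla f(z_*)$ maps this hyperplane onto $\C^d$. The hyperplane has a real orthonormal basis. Hence there is a frame $U_*$ such that $U_*\trans\im z_*=0$ and $A=\nabla f(z_*)U_*$ is invertible.

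The ratio $F'^2/F''$ is unbounded on $[0,T)$. Otherwise $(1/F')'\le-c$ for some $c>0$, which gives $1/F'(t)\ge c(T-t)$ and contradicts steepness. Along the radius ending at $z_*$ we can therefore choose $z_n=\xi_n+i\eta_ne_n\in\Lambda$, with $\xi_n,e_n\in\R^p$, $|e_n|=1$ and $\eta_n>0$, such that
\[
z_n\to z_*,\qquad K_n=F'(t_n)^2/F''(t_n)\to\infty,\qquad\mbox{where }t_n=4\eta_n^2 .
\]
Choose frames $U_n\to U_*$ with $U_n\trans e_n=0$.

\smallskip\noindent{\em Step 2: the perturbation.} Put $\epsilon_n=K_n^{-1/8}F'(t_n)^{-1/2}$, which tends to $0$, and
\[
k_n(z)=F'(-(z-\bar z_n)^2)\,U_n\trans(z-\xi_n),\qquad k_n^*(z)=F'(-(z-z_n)^2)\,U_n\trans(z-\xi_n).
\]
These are complex conjugates on $\R^p$. The components of $k_n$ are $-1/2$ times the derivatives of $F(-(z-\bar z_n)^2)=\int e^{i\omega\cdot(z-\bar z_n)}s(|\omega|)\,d\omega$ along the columns of $U_n$. By (\ref{eq:moments}), their real and imaginary parts have squared norm at most $F'(t_n)/2$. Hence $u_n=\epsilon_n(Ak_n+\bar Ak_n^*)\to0$ in $\HX^d$.

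Let $P_n(z)=\{e_n\cdot(z-\xi_n)\}^2+\eta_n^2$. The functions $h_n=\chi P_n/P_n(x_0)$ form a bounded sequence in a finite-dimensional space of band-limited functions, with $h_n(x_0)=1$ and $h_n(z_n)=0$. Define
\[
f^n=f+u_n-u_n(x_0)h_n .
\]
Then $f^n\to f$ and $f^n(x_0)=f^n(z_n)=w$. We can write $f^n=f+r_n+\epsilon_nAk_n$, where $r_n=\epsilon_n\bar Ak_n^*-u_n(x_0)h_n$. On a fixed ball in $\C^p$ about $z_*$, the function $r_n$ is holomorphic and tends uniformly to $0$. Also $r_n(z_n)=0$. Consequently
\[
\nabla f^n(z_n)U_n=\{1+\epsilon_nF'(t_n)\}A+o(1).
\]
Since $N(z_n,U_n)^2=12F''(t_n)$ by (\ref{eq:moments}), we obtain, for some $c>0$,
\[
\smin(\nabla f^n(z_n)U_n)^2/N(z_n,U_n)\ge cK_n^{1/4}\to\infty .
\]
It remains to prove that $z_n\in\Lambda_{f^n}(x_0)$ for large $n$.

\smallskip\noindent{\em Step 3: connection to $x_0$.} For $t$ near $T$ and $a\in\C^d$ near $0$, put
\[
Z_n(t,a)=\xi_n+U_na+i\big(\sqrt{t+a^2}-\eta_n\big)e_n,\qquad\Phi_n(t,a)=A^{-1}\{(f+r_n)(Z_n(t,a))-w\}.
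\]
Then $Z_n(t_n,0)=z_n$ and $-(Z_n-\bar z_n)^2=t$. So, whenever $Z_n(t,a)\in\D$,
\begin{align}\label{eq:local}
f^n(Z_n(t,a))-w=A\{\Phi_n(t,a)+\epsilon_nF'(t)a\}.
\end{align}
Near $(T,0)$ the holomorphic maps $\Phi_n$ converge uniformly to a map $\Phi$ with $\partial_a\Phi(T,0)=I$. Also $\Phi_n(t_n,0)=0$. Hence there are $b,C>0$ such that, for large $n$, $|t-T|\le b$ and $|a|\le b$,
\[
\|\partial_a\Phi_n(t,a)-I\|\le1/2,\qquad|\Phi_n(t,0)|\le C|t-t_n| .
\]
Fix $t_0<T$ close to $T$. For $t\in[t_0,t_n]$ we have $F'(t)>0$, so
\[
a\mapsto\frac{a-\Phi_n(t,a)}{1+\epsilon_nF'(t)}
\]
is a contraction of $\{|a|\le b\}$ into itself, with constant $1/2$. Its fixed point $a_n(t)$ is continuous in $t$, and $|a_n(t)|\le2C(t_n-t)$. Expanding the square root gives, uniformly in large $n$,
\[
|\im Z_n(t,a_n(t))|^2=\eta_n^2-(t_n-t)/2+O((t_n-t)^2)\le\eta_n^2-(t_n-t)/4,
\]
provided $t_0$ was chosen close enough to $T$. Thus $t\mapsto Z_n(t,a_n(t))$ is a path in $\D$ joining $z_n$ to $z_n'=Z_n(t_0,a_n(t_0))$. By (\ref{eq:local}) and its derivative in $a$, we have $f^n=w$ and $\rank\nabla f^n=d$ on this path.

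The points $a_n(t_0)$ converge to the unique zero of $\Phi(t_0,\cdot)$ in $\{|a|\le b\}$. So $z_n'$ converges to a point $z'\in\D$ at which $f=w$ and $\rank\nabla f=d$. The same construction with $\epsilon_n=0$ and $r_n=0$ gives paths in $\Lambda$ whose endpoints converge to the same $z'$. Hence $z'\in\Lambda$. By Lemma \ref{lem:persist}, $z_n'\in\Lambda_{f^n}(x_0)$ for large $n$, and then $z_n\in\Lambda_{f^n}(x_0)$ as well. \eop

\begin{theorem}\label{thm:generic}
If $\kappa$ is steep and $1\le d<p$, then the rigid tuples contain a dense $G_\delta$ subset of $\HX^d$.
\end{theorem}

\proof The sets $\{f:q_f(x_0)>L\}$, for $x_0\in\Q^p$ and $L=1,2,\ldots$, are open by Lemma \ref{lem:persist} and dense by Lemmas \ref{lem:entire} and \ref{lem:tube}. Their intersection is dense by Baire's theorem, and its members are rigid by Lemma \ref{lem:criterion}. \eop

\citet{lja2025} leave open whether density of $\HX$ implies strong relative universality with respect to every $\G$, as was stated in Theorem 13.3 of \citet{li2018}. A simple counterexample is the $\sigma$-field generated by a half-space, when $X$ has a positive density: a continuous function measurable with respect to it is constant. In nonlinear SDR, however, $\G$ is assumed to be generated by members of $\HX$. The statement typically fails even then.

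\begin{corollary}\label{cor:open}
Let $\kappa$ be steep, $1\le d<p$, and $P_X$ nonsingular. Then $\HX$ is dense in $L_2(P_X)$, but for every $f$ outside a meagre subset of $\HX^d$ it is not strongly relatively universal with respect to $\sigma\{f(X)\}$.
\end{corollary}

\proof For rigid $f$, Proposition \ref{prop:rigid} shows that $(\HX)_{\sigma\{f(X)\}}$ has dimension $d$. The level sets of $f_1$ are Lebesgue null, so $f_1(X)$ is not concentrated on finitely many values. Hence $L_2(P_X)_{\sigma\{f(X)\}}$ is infinite dimensional. \eop

\subsection{Almost sure rigidity for the Gaussian kernel}

A meagre set need not have small probability, so we complement Theorem \ref{thm:generic} with a probabilistic statement. By rescaling, take $\kappa(x,x')=e^{-|x-x'|^2}$. The functions $\psi_\alpha(x)=(2^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-|x|^2}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $\HX$ \citep{steinwart2006}.

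\begin{theorem}\label{thm:random}
Let $1\le d<p$. Let $\lambda_\alpha>0$ satisfy $\sum_\alpha\lambda_\alpha^2<\infty$ and $\log\lambda_\alpha=o(|\alpha|)$, and let $\zeta_{j\alpha}$ be independent standard normal variables. For every $f^0\in\HX^d$, the tuple
\[
f_j=f_j^0+\sum_\alpha\lambda_\alpha\zeta_{j\alpha}\psi_\alpha,\qquad j=1,\ldots,d,
\]
is almost surely rigid.
\end{theorem}

One may take $\lambda_\alpha=\epsilon(1+|\alpha|)^{-p}$ with any $\epsilon>0$. Since $f^0$ is arbitrary, rigidity is prevalent in the sense of \citet{hunt1992}. The proof is a first-moment volume argument, in the spirit of Bulinskaya's lemma for random fields.

\medskip
\proof Fix $x_0\in\Q^p$. By Lemma \ref{lem:criterion}, it suffices to show that $q_f(x_0)=\infty$ almost surely. The matrix $\nabla f(x_0)U_0$ has a nondegenerate normal distribution, so $J(x_0)\ne0$ almost surely. Let $\Pi=x_0+(\C^{d+1}\times\{0\})$, with its $(2d+2)$-dimensional volume. Put $a_n=\exp(n^2+n^{3/2})$ and
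\begin{align*}
S_n&=\{z\in\Pi:\ |z-x_0|\le(2d+2)n,\ \ n-2\le|\im z|\le n+2\},\\
B_n&=\{z\in S_n:\ |f(z)|\le a_n,\ \ \smin(\nabla f(z)U_0)\le a_n\}.
\end{align*}

\noindent{\em Step 1: if $J(x_0)\neq0$ and $q_f(x_0)<\infty$, then $B_n$ is large.} Write $y=\im z$. By the Fourier representation, $N(z,U_0)$ and the derivatives of $f$ of order at most two are $O\{(1+|y|)^2e^{2|y|^2}\}$. Apply Lemma \ref{lem:max} in $\Pi$, with $G=Je^{-(z-x_0)^2}$ and $\eta=n$. We get a point $z_n$, joined to $x_0$ by a path in $\Pi\cap\Lambda_f(x_0)$, such that $|\im z_n|=n$ and
\[
|J(x_0)|\le|G(z_n)|\le\exp\{(2d+1+o(1))n^2-|\re z_n-x_0|^2\}.
\]
So for large $n$ the ball of radius $2$ about $z_n$ in $\Pi$ lies in $S_n$.

Follow the path from $z_n$ until it first reaches distance $1$ from $z_n$. On this arc, $f=f(x_0)$ and $\smin(\nabla f\,U_0)^2\le q_f(x_0)N(z,U_0)\le e^{2n^2+O(n)}$. Let $\delta=e^{-n^2}$. By the derivative bounds, both $|f|$ and $\smin(\nabla f\,U_0)$ are at most $e^{n^2+O(n)}$ within distance $\delta$ of the arc. For large $n$ this neighborhood therefore lies in $B_n$. It contains at least $1/(2\delta)$ disjoint balls of radius $\delta$. Thus, with $c>0$ depending only on $d$,
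\begin{align}\label{eq:volume}
\mathrm{vol}(B_n)\ge c\,e^{-(2d+1)n^2}\quad\mbox{for all large }n .
\end{align}

\noindent{\em Step 2: a variance bound.} Fix $z\in S_n$, and let $\ell(h)=c_0h(z)+c_1\cdot\nabla h(z)$, where $c_0\in\C$, $c_1\in\C^p$ and $|c_0|^2+|c_1|^2=1$. Then $\ell(h)=\int m\hat h$ with $m(\omega)=(c_0+ic_1\cdot\omega)e^{i\omega\cdot z}$. The squared norm of the real functional $\re\ell$ is
\begin{align*}
\sum_\alpha\{\re\ell(\psi_\alpha)\}^2&=\frac14\int\big|m(\omega)+\overline{m(-\omega)}\big|^2s(|\omega|)\,d\omega\\
&=\frac12e^{4|y|^2}\big(|c_0-4ic_1\cdot y|^2+2|c_1|^2\big)+\frac12\re(c_0^2+2c_1^2).
\end{align*}
Since $1\le|c_0-4ic_1\cdot y|+(1+4|y|)|c_1|$, this is at least $e^{4n^2-O(n)}$.

Next, $\sum_\alpha2^{|\alpha|}|\psi_\alpha(z)|^2\le e^{6|z|^2}$ on $\C^p$. With Cauchy's formula for the derivatives, this gives
\[
\sum_{|\alpha|>k}|\ell(\psi_\alpha)|^2\le(p+1)\,2^{-k}e^{6(|z|+1)^2}.
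\]
The right-hand side is at most $1$ on $S_n$ if $k=Kn^2$ for a suitable constant $K$. Moreover $\min_{|\alpha|\le Kn^2}\lambda_\alpha=e^{-o(n^2)}$. Hence $\re\ell(f_j)$ has variance at least $\tau_n^2$, where $\tau_n=e^{2n^2-o(n^2)}$ does not depend on $z$, $c_0$ or $c_1$.

\smallskip\noindent{\em Step 3: $B_n$ is small.} By Step 2 and the independence of the $f_j$, the real and imaginary parts of $(f(z),\nabla f(z)U_0)$ form a normal vector with covariance at least $\tau_n^2I$. It is distributed as the sum of an $N(0,\tau_n^2I)$ vector and an independent vector. Condition on the latter. The entries are then independent, and $|f(z)|\le a_n$ has probability $O\{(a_n/\tau_n)^{2d}\}$. If $\smin(\nabla f(z)U_0)\le a_n$, then some row is within $\sqrt d\,a_n$ of the complex span of the other rows. This has probability $O\{(a_n/\tau_n)^2\}$. As $S_n$ has volume polynomial in $n$,
\[
E\,\mathrm{vol}(B_n)\le e^{-(2d+2)n^2+o(n^2)} .
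\]
By Markov's inequality, the probability that $\mathrm{vol}(B_n)\ge ce^{-(2d+1)n^2}$ tends to $0$. So the event (\ref{eq:volume}) has probability $0$, and Step 1 completes the proof. \eop

\section{Regression operator and the central class}\label{sec:operator}

We now let $X$ and $Y$ be arbitrary random elements, and let $\HX$ and $\HY$ be Hilbert spaces of functions, not necessarily RKHS's.

\begin{assumption}\label{ass:X}
The inclusions $\HX\to L_2(P_X)$ and $\HY\to L_2(P_Y)$ are bounded, and $\HX$ is dense in $L_2(P_X)$ modulo constants.
\end{assumption}

For $\G\subseteq\sigma(X)$, the relation $Y\indep X\mid\G$ holds if and only if $E[g(Y)|X]$ is $\G$-measurable for every $g\in L_2(P_Y)$. So the central $\sigma$-field always exists, and
\begin{align}\label{eq:central}
\G_{Y|X}=\sigma\{E[g(Y)|X]:g\in L_2(P_Y)\}.
\end{align}
The central class is $\cen=(\HX)_{\G_{Y|X}}$. It is closed in $\HX$, being the preimage of a closed subspace of $L_2(P_X)$. A $\sigma$-field $\G$ is complete if every $h\in L_2(P_X)_\G$ for which $E[h(X)|Y]$ is almost surely constant is itself almost surely constant.

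The bounded operators $\Sigma_{XX}:\HX\to\HX$ and $\Sigma_{XY}:\HY\to\HX$ are defined by
\[
\langle u,\Sigma_{XX}h\rangle=\cov[u(X),h(X)],\qquad\langle u,\Sigma_{XY}g\rangle=\cov[u(X),g(Y)] .
\]
We take the regression operator on its natural domain,
\[
\dom(R_{XY})=\{g\in\HY:\Sigma_{XY}g\in\ran(\Sigma_{XX})\}.
\]
For such $g$, $R_{XY}g$ is the unique $h\in\ker(\Sigma_{XX})^\perp$ with $\Sigma_{XX}h=\Sigma_{XY}g$. The population value of GSIR is $\cran(R_{XY})$, the closure of the range in $\HX$.

\begin{assumption}\label{ass:Y}
$\dom(R_{XY})$ is dense in $L_2(P_Y)$ modulo constants.
\end{assumption}

This is implied by two of the hypotheses of Theorem 4 of \citet{lja2025}, namely the density of $\HY$ and the range condition $\ran(\Sigma_{XY})\subseteq\ran(\Sigma_{XX})$. The next lemma is known for RKHS's; see \citet{fukumizu2004}, \citet{klebanov2020}, and Lemma 2.3 of \citet{choi2026}.

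\begin{lemma}\label{lem:cme}
Under Assumption \ref{ass:X}, $\Sigma_{XX}h=\Sigma_{XY}g$ if and only if $E[g(Y)|X]-h(X)$ is almost surely constant.
\end{lemma}

\proof The equation says that $E[g(Y)|X]-h(X)$ is uncorrelated with $u(X)$ for every $u\in\HX$. By density, this holds exactly when its variance is zero. \eop

For a kernel of the form (\ref{eq:kernel}), $\Sigma_{XX}$ is injective if $X$ has a positive density, or if $T>0$ and $P_X$ is nonsingular. Indeed, an almost surely constant member of $\HX$ is then constant on $\R^p$, and hence zero. In these cases $E[g(Y)|X]=h(X)+c$, with $g\in\HY$ and $h\in\HX$, implies $R_{XY}g=h$.

\section{Fisher consistency of GSIR without completeness}\label{sec:fisher}

We treat the central $\sigma$-field first and the central class second. We then examine the limits of these results.

\subsection{Recovery of the central $\sigma$-field}

The following theorem combines Lemma \ref{lem:cme} with the principle that the conditional means of a dense family determine the conditional distribution. In linear SDR that principle was used by \citet{yin2011}. Part 3 is essentially the $L_2$ argument of \citet{lee2013}.

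\begin{theorem}\label{thm:field}
Suppose Assumption \ref{ass:X} holds.
\begin{enumerate}
\item $\cran(R_{XY})\subseteq\cen$.
\item Under Assumption \ref{ass:Y}, $\sigma(\ran(R_{XY}))=\sigma(\cran(R_{XY}))=\G_{Y|X}$.
\item Under Assumption \ref{ass:Y}, $\G_{Y|X}$ is complete if and only if $\ran(R_{XY})$ is dense in $L_2(P_X)_{\G_{Y|X}}$ modulo constants.
\end{enumerate}
\end{theorem}

\proof 1. By Lemma \ref{lem:cme} and (\ref{eq:central}), $\ran(R_{XY})$ lies in $\cen$, which is closed.

2. Let $\G=\sigma(\ran(R_{XY}))$. The functions $g\in L_2(P_Y)$ for which $E[g(Y)|X]$ is $\G$-measurable form a closed subspace. It contains the constants and, by Lemma \ref{lem:cme}, $\dom(R_{XY})$. So it is all of $L_2(P_Y)$, and $\G_{Y|X}\subseteq\G$. Part 1 gives $\sigma(\cran(R_{XY}))\subseteq\G_{Y|X}$.

3. For $h\in L_2(P_X)_{\G_{Y|X}}$ and $g\in\dom(R_{XY})$, Lemma \ref{lem:cme} gives
\[
\cov[h(X),(R_{XY}g)(X)]=\cov\{E[h(X)|Y],g(Y)\}.
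\]
Thus $h$ is uncorrelated with $\ran(R_{XY})$ if and only if $E[h(X)|Y]$ is constant. The assertion follows. \eop

Part 2 removes completeness and compactness from the concluding result of \citet{lja2025}, and removes completeness from Theorem 2.6 of \citet{choi2026}. Part 3 shows why this matters. If $R_{XY}$ has finite rank, then completeness forces the minimal sufficient predictor to take only finitely many values.

\subsection{Recovery of the central class}

We can now prove the main result. The set of tuples to which it applies depends only on $\kappa$, $p$ and $d$.

\begin{theorem}\label{thm:main}
Let $\HX$ be the RKHS of a steep kernel on $\R^p$, and let $1\le d<p$. There is a dense $G_\delta$ set $\mathcal R\subseteq\HX^d$ with the following property. Suppose $f\in\mathcal R$, $P_X$ is nonsingular, $\HY\to L_2(P_Y)$ is bounded, and $Y\indep X\mid f(X)$. Then:
\begin{enumerate}
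\item $\ran(R_{XY})\subseteq\cen\subseteq\spn(f)$, so $R_{XY}$ has rank at most $d$. If $\G_{Y|X}=\sigma\{f(X)\}$, then $\cen=\spn(f)$.
\item Under Assumption \ref{ass:Y}, GSIR is Fisher consistent:
\[
\ran(R_{XY})=\cran(R_{XY})=\cen .
\]
In this case $\G_{Y|X}$ is not complete, unless $X$ and $Y$ are independent.
\item If $Y=f(X)+\varepsilon$ with $\varepsilon\indep X$, and $\HY$ contains the coordinate functions, then $\ran(R_{XY})=\cen=\spn(f)$, whether or not Assumption \ref{ass:Y} holds.
\end{enumerate}
For the Gaussian kernel, every random tuple of the form in Theorem \ref{thm:random} belongs to $\mathcal R$ almost surely.
\end{theorem}

\proof Let $\mathcal R=\{f:q_f(x_0)=\infty\mbox{ for all }x_0\in\Q^p\}$. Its members are rigid, and the proofs of Theorems \ref{thm:generic} and \ref{thm:random} give the two assertions about its size. Assumption \ref{ass:X} holds by Section \ref{sec:rigid}.

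1. Since $\G_{Y|X}\subseteq\sigma\{f(X)\}$, Proposition \ref{prop:rigid} gives $\cen\subseteq(\HX)_{\sigma\{f(X)\}}=\spn(f)$, with equality if the two $\sigma$-fields agree. The first inclusion is part 1 of Theorem \ref{thm:field}.

2. By part 1, $V=\ran(R_{XY})$ is a subspace of $\spn(f)$, and in particular is closed. By Theorem \ref{thm:field}, $\sigma(V)=\G_{Y|X}$. So Proposition \ref{prop:rigid} gives $\cen=(\HX)_{\sigma(V)}=V$. If $X$ and $Y$ are dependent, then $V$ contains a nonzero function, whose level sets are Lebesgue null. Hence $L_2(P_X)_{\G_{Y|X}}$ is infinite dimensional, and completeness fails by part 3 of Theorem \ref{thm:field}.

3. We have $E(Y_j|X)=f_j(X)+E\varepsilon_j$. By Lemma \ref{lem:cme} and the injectivity of $\Sigma_{XX}$, $f_j\in\ran(R_{XY})$ for each $j$. Now apply part 1. \eop

Part 1 places no restriction on the link between $f(X)$ and $Y$. It shows that if $f\in\mathcal R$ is a minimal sufficient predictor, then any other minimal sufficient predictor in $\HX^d$ spans the same space, by Proposition \ref{prop:rigid}.

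In part 2, Assumption \ref{ass:Y} forces the conditional means $E[g(Y)|X]$ to be affine in $f(X)$. The basic example is a response with classes $0,\ldots,d$, with $\HY$ the space of all functions on the classes. By Lemma \ref{lem:cme}, the range condition of \citet{lja2025} holds exactly when
\begin{align}\label{eq:classes}
P(Y=j|X)=\pi_j+f_j(X),\qquad j=1,\ldots,d,
\end{align}
for some constants $\pi_j$ and some $f\in\HX^d$. If the $\pi_j$ are positive with sum less than $1$, then every $f$ of small norm is admissible. So GSIR is Fisher consistent for a typical model with at most $p$ classes that satisfies the range condition.

\subsection{Sharpness of the conditions}

Any $f\in\HX^d$, multiplied by a small positive constant, defines a model (\ref{eq:classes}) with $\pi_j=1/(d+1)$. We call it the categorical model of $f$. It satisfies Assumption \ref{ass:Y} and has $\G_{Y|X}=\sigma\{f(X)\}$. When $\Sigma_{XX}$ is injective, it has $\ran(R_{XY})=\spn(f)$.

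\begin{proposition}\label{prop:sharp}
Let $\kappa$ be of the form (\ref{eq:kernel}). Fisher consistency fails in the categorical model of $f$ in each of the following cases.
\begin{enumerate}
\item $\kappa$ is steep, $d\ge p$, $f$ belongs to the open dense set where $\rank\nabla f(0)=p$, and $X$ is uniform on a sufficiently small ball about $0$.
\item $X$ has a positive density, and $f\ne0$ is band-limited.
\item $X$ has a positive density, $f\ne0$, and $\HX$ is closed under multiplication.
\end{enumerate}
\end{proposition}

\proof It suffices to show that $\cen$ is infinite dimensional. In case 1, $f$ embeds the ball in $\R^d$, so $\G_{Y|X}=\sigma(X)$ and $\cen=\HX$. In cases 2 and 3, $\cen$ contains all positive powers of a nonzero component of $f$. These are linearly independent, because that component takes infinitely many values. \eop

So the bound $d<p$ cannot be relaxed, and the exceptional set in Theorem \ref{thm:main} is necessarily dense. Case 3 shows that a condition on the kernel is needed. It covers the Laplace and Mat\'ern kernels, whose RKHS's are Sobolev spaces of order greater than $p/2$.

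Analyticity alone is not enough either. For $\beta\in\R$, let $\nu$ have density proportional to $\gamma^{\beta-1}e^{-\gamma}$ on $[1,\infty)$, so that $T=1$. If $\beta>0$, then $F'(t)$ has order $(1-t)^{-\beta-1}$, and $\kappa$ is steep. If $\beta<0$, then for $\gamma\ge2$
\[
\int_1^{\gamma-1}a^{\beta-1}(\gamma-a)^{\beta-1}\,da\le2(\gamma/2)^{\beta-1}/|\beta| .
\]
So $\nu*\nu\le C\nu$, and $C\kappa-\kappa^2$ is positive definite. By the product and inclusion theorems of \citet{aronszajn1950}, a product of two members of $\HX$ lies in the RKHS of $\kappa^2$, which is contained in $\HX$. Case 3 therefore applies. Within this family, steepness locates the threshold exactly at $\beta=0$.

\subsection{Completeness does not imply Fisher consistency}

Theorems 3 and 4 of \citet{lja2025} derive the inclusion $\cran(R_{XY})\supseteq\cen$ from completeness. The proof is omitted there. By Theorem \ref{thm:field}, completeness gives density of $\ran(R_{XY})$ in the norm of $L_2(P_X)$, whereas this inclusion requires density in the norm of $\HX$. The next proposition shows that the two differ for every kernel of the form (\ref{eq:kernel}).

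\begin{proposition}\label{prop:counter}
Let $\kappa$ be of the form (\ref{eq:kernel}), and let $X$ have a positive density. There are a response $Y$ and an RKHS $\HY$ with bounded kernel, dense in $L_2(P_Y)$, such that $R_{XY}$ is everywhere defined and Hilbert--Schmidt, $\G_{Y|X}$ is complete and generated by members of $\HX$, and
\[
\cran(R_{XY})=\{h\in\HX:h(0)=0\}\ne\HX=\cen .
\]
\end{proposition}

\proof Let $V=\{h\in\HX:h(0)=0\}$, a closed hyperplane. It is dense in $L_2(P_X)$. Indeed, if $u\in L_2(P_X)$ is orthogonal to $V$, then there is a constant $c$ with $\int hu\,dP_X=c\,h(0)$ for all $h\in\HX$. Since $\HX$ is dense in $C_0(\R^p)$, the measure $u\,dP_X$ is a multiple of the point mass at $0$. This forces $u=0$.

Let $v_1,v_2,\ldots$ be an orthonormal basis of $V$, so that $|v_j|\le1$. Let $Y$ take values in the nonzero integers, with
\[
P(Y=\pm j\mid X)=2^{-j-1}\{1\pm v_j(X)\},\qquad j\ge1 .
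\]
Let $\HY$ be the space of square-summable functions on the nonzero integers. By Lemma \ref{lem:cme}, for every $g\in\HY$,
\[
R_{XY}g=\sum_{j\ge1}2^{-j-1}\{g(j)-g(-j)\}\,v_j .
\]
This operator is Hilbert--Schmidt, and its range has closure $V$ in $\HX$. Its range is therefore dense in $L_2(P_X)$. By Theorem \ref{thm:field}, $\G_{Y|X}=\sigma(V)=\sigma(X)$, and this $\sigma$-field is complete. Hence $\cen=\HX$. \eop

In this example $\Sigma_{XX}$ and $\Sigma_{YY}$ are of trace class, because both kernels are bounded. Also $\cran(\Sigma_{XX})=\HX$, because $\Sigma_{XX}$ is injective. So all the hypotheses of those two theorems hold, and their conclusions do not. Their consequence for the $\sigma$-field remains true, by Theorem \ref{thm:field}.

\section{Conclusion}\label{sec:conclusion}

We have separated two questions about the regression operator, and answered both without completeness.
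\begin{quote}
{\em If $\HX$ and the domain of $R_{XY}$ are dense modulo constants, then the range of $R_{XY}$ generates the central $\sigma$-field. If moreover the kernel is steep, $X$ has a density, and (\ref{eq:model}) holds with $f$ outside a fixed meagre set, then this range is the central class.}
\end{quote}
The earlier route to Fisher consistency used completeness to make the range of $R_{XY}$ large. Proposition \ref{prop:counter} shows that this does not suffice in the norm of $\HX$. The route taken here shows instead that the central class is small, so that any subspace of it that generates the central $\sigma$-field is the whole class. The same fact makes strong relative universality fail.

Two questions remain open. We have proved almost sure rigidity only for the Gaussian kernel, and for the other steep kernels we have genericity only in the sense of category. We have also not decided the case of kernels that are not steep and whose RKHS is not closed under multiplication.

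\end{document}
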